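# A SHORT PROOF OF THE VARIANCE EXPANSION FOR KERNEL-SMOOTHED FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozek and Jersky derived variance reduction by smoothing from a second-order expansion of $\int(\psi*k_h)^2dF$ in the smoothing parameter $h$. Here $\psi$ is piecewise twice continuously differentiable and $k$ is a symmetric density on $[-1,1]$. We give a short and complete proof of this expansion in a corrected form: the published formula lacks a term of order $h^2$, which vanishes for continuous $\psi$. We assume that the density of $F$ is differentiable at the jumps of $\psi$, and that $\psi$ meets a tail condition, satisfied when $\psi$ and $\psi''$ are bounded. The variance reduction theorems follow under conditions of non-degeneracy and of stability of the influence function. Examples show that the added assumptions cannot be omitted.

**2000 AMS Mathematics Subject Classification:** Primary: 62F12; Secondary: 62E20, 62G20, 62G35.

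**Key words and phrases:** Kernel smoothing; influence function; asymptotic variance; statistical functionals.

## 1. INTRODUCTION

Since von Mises [9], many estimators have been studied as values $T(\hat F_n)$ of a functional $T$ at the empirical cumulative distribution function (cdf). For Hadamard differentiable $T$ the asymptotic variance is the second moment of the influence function $\psi$, cf. [3]. Smoothing $\hat F_n$ with a kernel $k_h$ leads to the second moment of $\psi*k_h$.

Azzalini [1] and Reiss [8] showed that smoothing lowers the variance in the estimation of a cdf, where $\psi$ is a step. A related result for quantile regression is in [2]. Fernholz [5] considered influence functions with one step or one kink. Kozek and Jersky [6] treated general piecewise smooth $\psi$. Their central result, Theorem 5.1 of [6], expands $\int(\psi*k_h)^2dF$ up to $o(h^2)$, and their Theorems 3.2–3.4 are deduced from it. The proof expands $\psi*k_h$ to second order near each break point, squares the result, and integrates it using three kernel identities. The lengthy algebra is not printed. We know of no other proof of the general expansion.

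In the present paper we avoid that algebra. We write $\psi_h=\psi*k_h$ and factor
$$\psi_h^2-\psi^2=(\psi_h-\psi)(\psi_h+\psi).$$
The first factor is known exactly once steps and ramps are subtracted from $\psi$. Steps contribute odd functions to it and ramps even ones. So at a break point we need only the odd part of the second factor to first order, and the limit of its even part. The subtraction is a classical device, familiar from Krylov's method for Fourier series. It is applied to piecewise $C^2$ functions in [7], Proposition 4.6.2.

The statements in [6] need the following corrections.

- Theorem 5.1 of [6] is false as printed, because a term involving the derivative of the density at the jumps of $\psi$ is missing. We restore it and supply the smoothness and tail conditions (A) and (B) of the Appendix. All the printed terms are confirmed.
- Theorem 3.2 of [6] needs an assumption on how the influence function depends on $F$.
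- The strict inequalities in Theorems 3.2–3.4 of [6] need $F$ to charge the places where $\psi$ jumps or bends.

Section 2 fixes the notation. Section 3 derives the variance reduction theorems from the expansion, and Section 4 contains the counterexamples. The expansion is proved in the Appendix, which uses no outside result beyond elementary calculus and integration theory.

## 2. PRELIMINARIES

Let $F$ be a cdf with density $f$. Let $U$ be a random variable with a symmetric density $k$ on $[-1,1]$ and cdf $K$. Put $k_h(x)=k(x/h)/h$, $K_h(x)=K(x/h)$, and
$$\kappa_2=EU^2,\qquad c=\int_{-1}^1K(1-K)\,du=\frac12-\int_{-1}^1\Big(K-\frac12\Big)^2du>0 .$$
For a function $\psi$ we write
$$\psi_h(x)=\psi*k_h(x)=E\psi(x+hU),\qquad V(h)=\int\psi_h^2\,dF,\qquad V(0)=\int\psi^2dF .\tag{2.1}$$

**2.1. Influence functions.** We work in the setting of [6]. The functional $T$ is Hadamard differentiable at $G=F$ and at $G=F_h=F*K_h$ for small $h$. Its derivative has the form $T'_G(H-G)=\int IF_{T,G}\,dH$, where the influence function $IF_{T,G}$ is bounded and has mean zero under $G$. In Section 3 we put
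$$\psi=IF_{T,F},\qquad \varphi_h=IF_{T,F_h}.$$

**2.2. Kernel-smoothed functionals.** The smoothed functional is $G\mapsto T(G*K_h)$. Smoothing turns a point mass at $x$ into the cdf $K_h(\cdot-x)$. Hence the influence function of the smoothed functional at $F$ is $T'_{F_h}(K_h(\cdot-x)-F_h)=\varphi_h*k_h(x)$, as found in [4], Proposition 2. The asymptotic variances with and without smoothing are therefore
$$\sigma^2(h)=\int(\varphi_h*k_h)^2dF,\qquad \sigma^2(0)=V(0).\tag{2.2}$$

## 3. EFFECT OF SMOOTHING ON THE ASYMPTOTIC VARIANCE

The class $\mathcal K$, the jumps $\Delta_j,\Delta_j'$ of $\psi,\psi'$ at the break points $x_j$, and conditions (A) and (B) are defined in the Appendix. Condition (A) holds if $F$ is twice differentiable, as in Section 3 of [6]. For $\psi\in\mathcal K$, under (A) and (B), Theorem 5.1 gives
$$V(h)=V(0)+I_1h+(I_2+I_3+I_4)h^2+o(h^2),\tag{3.1}$$
where
$$\begin{aligned}
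I_1&=-c\sum_j f(x_j)\Delta_j^2,\\
I_2&=\kappa_2\int\psi\psi''dF,\\
I_3&=\kappa_2\sum_j f(x_j)\big[\psi(x_j-)\Delta_j'-\psi'(x_j-)\Delta_j\big],\\
I_4&=-\frac{\kappa_2}{2}\sum_{j:\,\Delta_j\ne0}f'(x_j)\big[\psi(x_j+)^2-\psi(x_j-)^2\big].
\end{aligned}$$
The coefficients $I_1,I_2,I_3$ are those of [6], and $I_4$ is the missing one.

To pass from $V$ to $\sigma^2$ we use either
$$\sup_x|\varphi_h(x)|=O(1)\quad\text{and}\quad\int|\varphi_h-\psi|\,dF_h=O(h^2),\tag{3.2}$$
or the stronger condition
$$\varphi_h=\psi\quad\text{for all small }h.\tag{3.3}$$
Condition (3.3) is condition (3.7) of [6], and it gives $\sigma^2=V$. Condition (3.2) is weaker than the uniform estimate $\varphi_h-\psi=O(h^2)$ used in the proof of Lemma 3.1 of [6].

**THEOREM 3.1.** *Let $\psi\in\mathcal K$, assume* (A), (B) *and* (3.2), *and let $f(x_j)\Delta_j\neq0$ for some $j$. Then $I_1<0$ and*
$$\sigma^2(h)=\sigma^2(0)+I_1h+O(h^2).$$
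*If* (3.3) *holds, then $\sigma^2$ is strictly decreasing on some interval $[0,h_0]$.*

P r o o f. Since $c>0$, we have $I_1<0$. By (3.2) and the symmetry of $k$, for some constant $C$,
$$|\sigma^2(h)-V(h)|\le C\int|\varphi_h-\psi|*k_h\,dF=C\int|\varphi_h-\psi|\,dF_h=O(h^2).$$
Now apply (3.1). The last assertion follows from Proposition 5.1. ■

The next theorem covers both Theorem 3.3 of [6], where $\psi$ is piecewise linear and $I_2=0$, and Theorem 3.4 of [6], where $\psi$ is smooth and $I_3=0$.

**THEOREM 3.2.** *Assume* (A) *and* (3.3). *Let $\psi\in\mathcal K$ be continuous, convex for $x<0$ and concave for $x>0$, with $\psi''$ bounded. Then $I_2+I_3\le0$ and*
$$\sigma^2(h)=\sigma^2(0)+(I_2+I_3)h^2+o(h^2).$$
*The inequality is strict if and only if $F\{\psi''\ne0\}>0$ or $f(x_j)\Delta_j'\ne0$ for some $x_j\neq0$. In that case $\sigma^2$ is strictly decreasing on some interval $[0,h_0]$.*

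P r o o f. Condition (B) holds and $I_1=I_4=0$, so (3.1) gives the expansion. By (3.3), $\int\psi_h\,dF=\int\varphi_h\,dF_h=0=\int\psi\,dF$. Hence $V(h)-V(0)$ does not change when $\psi$ is replaced by $\chi=\psi-\psi(0)$. Applying (3.1) to $\chi$ we get
$$I_2+I_3=\kappa_2\int\chi\psi''dF+\kappa_2\sum_jf(x_j)\chi(x_j)\Delta_j'.$$
On $(0,\infty)$ the function $\chi$ is bounded and concave, hence non-decreasing. It is therefore either identically zero or positive there, while $\psi''\le0$ and $\Delta_j'\le0$. On $(-\infty,0)$ these signs are reversed. Thus all contributions are non-positive, and the criterion for strictness follows. Proposition 5.1 gives the last assertion. ■

## 4. THE ROLE OF THE ASSUMPTIONS

Let $k=1/2$ on $[-1,1]$, so that $K(u)=(1+u)/2$ there and $\kappa_2=c=1/3$. For $\psi(x)=\mathbf 1(x>0)$ we have $\psi_h=K_h$, and so
$$V(h)-V(0)=h\int_{-1}^1\big[K(u)^2-\mathbf 1(u>0)\big]f(hu)\,du.\tag{4.1}$$

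**EXAMPLE 4.1** (the missing term). Take a smooth density equal to $(1+x)/2$ near zero. For small $h$, (4.1) equals $-h/6-h^2/12$. Theorem 5.1 of [6] would give $-h/6+o(h^2)$. The difference is accounted for by $I_4=-1/12$.

**EXAMPLE 4.2** (conditions (A) and (B)). If $f(x)=1/2+|x|^{1/2}$ near zero, then (4.1) equals $-h/6-(4/21)h^{3/2}$. So continuity of $f$ at a jump is not enough for an expansion of the form (3.1). A tail condition is needed as well: for $\psi(x)=\sin(x^2)$ and the Cauchy distribution, the integral defining $I_2$ diverges.

**EXAMPLE 4.3** (condition (3.2)). Let $F$ be the $N(1,1)$ cdf, $p=F(0)$, and
$$T(G)=\theta(G(0)),\qquad\theta(t)=t+|t-p|^{5/4}.$$
Then $T$ is Fréchet differentiable everywhere and $\psi(x)=\mathbf 1(x\le0)-p$. All the assumptions of Theorem 3.2 of [6] hold. Put $p_h=F_h(0)$. Since $p_h-p\sim\kappa_2f'(0)h^2/2$ and $f'(0)>0$, we have $\theta'(p_h)-1\sim\gamma h^{1/2}$ with $\gamma>0$. Also $\varphi_h=\theta'(p_h)(\psi+p-p_h)$, so (2.2) and (3.1) give
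$$\sigma^2(h)=\theta'(p_h)^2\big(\sigma^2(0)+O(h)\big)=\sigma^2(0)\big(1+2\gamma h^{1/2}+o(h^{1/2})\big).$$
Here smoothing increases the variance.

## 5. APPENDIX

**DEFINITION 5.1** (cf. [6]). A function $\psi$ belongs to $\mathcal K$ if it is twice continuously differentiable outside finitely many points $x_1<\dots<x_m$, at which $\psi,\psi',\psi''$ have finite one-sided limits.

We write $\Delta_j,\Delta_j'$ for the jumps of $\psi,\psi'$ at $x_j$ (right limit minus left limit), and $\mu_j,\mu_j'$ for the means of the two limits. The values $\psi(x_j)$ play no role. We use two conditions.

**(A)** $F'(x_j)=f(x_j)$ for all $j$, and $f$ is differentiable at those $x_j$ where $\Delta_j\ne0$.

**(B)** $\int\psi^2dF<\infty$ and, for some $\delta>0$, $\int M_0M_2\,dF<\infty$. Here $M_r(x)$ is the supremum of $|\psi^{(r)}|$ over $(x-\delta,x+\delta)\setminus\{x_1,\dots,x_m\}$.

Condition (B) holds for every $F$ if $\psi$ and $\psi''$ are bounded. Below, $h<\delta$ is so small that the *windows* $[x_j-h,x_j+h]$ are disjoint.

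For $u\ge0$ put
$$a(u)=P(U>u),\qquad b(u)=E(U-u)_+=\int_u^\infty a(v)\,dv .$$
Both functions vanish for $u\geq1$. By symmetry $2\int_0^1a(1-a)\,du=c$, and by Fubini's theorem
$$\int_0^1b(u)\,du=\int_0^1ua(u)\,du=\tfrac12E(U_+)^2=\kappa_2/4.\tag{5.1}$$

**LEMMA 5.1.** *Let $\psi\in\mathcal K$. Outside the points $x_j$ we have $\psi_h-\psi=h^2r_h+e_h$, where $|r_h|\le M_2$ and $r_h\to\kappa_2\psi''/2$ pointwise as $h\to0$. The function $e_h$ vanishes outside the windows, and*
$$e_h(x_j\pm hu)=\mp\Delta_ja(u)+h\Delta_j'b(u),\qquad 0<u\le1.\tag{5.2}$$

P r o o f. The function
$$g(x)=\psi(x)-\sum_j\big[\Delta_j\mathbf 1(x>x_j)+\Delta_j'(x-x_j)_+\big]$$
extends to a $C^1$ function with $g''=\psi''$ outside the $x_j$. Since $EU=0$, Taylor's formula gives $g_h-g=h^2r_h$ with
$$r_h(x)=E\Big[U^2\int_0^1(1-t)\,\psi''(x+thU)\,dt\Big].$$
This has the stated bound and limit. At $x=\pm hu$, smoothing changes the step $\mathbf 1(x>0)$ by $\mp a(u)$ and the ramp $x_+$ by $hb(u)$, by the symmetry of $U$. This gives (5.2). ■

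**THEOREM 5.1.** *Let $k$ be a symmetric density on $[-1,1]$, let $F$ have a density $f$, and let $\psi\in\mathcal K$. Under* (A) *and* (B), *as $h\to0$,*
$$\begin{aligned}
\int\psi_h^2\,dF={}&\int\psi^2dF-ch\sum_jf_j\Delta_j^2+\kappa_2h^2\int\psi\psi''dF\\
&+\kappa_2h^2\sum_j\big[f_j\mu_j\Delta_j'-(f_j\mu_j'+f_j'\mu_j)\Delta_j\big]+o(h^2),
\end{aligned}\tag{5.3}$$
*where $f_j=f(x_j)$, $f_j'=f'(x_j)$, and $f_j'\Delta_j$ is read as zero when $\Delta_j=0$.*

This is (3.1), because $\mu_j=\psi(x_j-)+\Delta_j/2$ and $\mu_j'=\psi'(x_j-)+\Delta_j'/2$.

P r o o f. Put $s_h=\psi_h+\psi$. By Lemma 5.1,
$$\int(\psi_h^2-\psi^2)\,dF=h^2\int r_hs_h\,dF+\int e_hs_h\,dF.$$
Since $|r_hs_h|\le2M_0M_2$, dominated convergence gives $\int r_hs_h\,dF\to\kappa_2\int\psi\psi''dF$. The last integral is a sum over the windows. We fix one window and drop the index from $\Delta_j,\Delta_j',\mu_j,\mu_j'$. All remainders below are uniform in $0<u<1$.

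Suppose that $\Delta\neq0$. Let $s_\pm$ and $w_\pm$ be the values of $s_h$ and $s_hf$ at $x_j\pm hu$. Since $s_h=2\psi+e_h+O(h^2)$, we have
$$s_\pm=2\psi(x_j\pm)\pm2hu\,\psi'(x_j\pm)\mp\Delta a+h\Delta'b+O(h^2).$$
Multiply by $f(x_j\pm hu)=f_j\pm huf_j'+o(h)$, then add and subtract:
$$\begin{aligned}
w_++w_-&=4f_j\mu+O(h),\\
w_+-w_-&=2f_j\Delta(1-a)+4hu\,(f_j\mu'+f_j'\mu)+o(h).
\end{aligned}\tag{5.4}$$
By (5.2), (5.4) and (5.1), the window contributes
$$\begin{aligned}
&h\int_0^1\big[-\Delta a\,(w_+-w_-)+h\Delta'b\,(w_++w_-)\big]du\\
&\qquad=-chf_j\Delta^2-\kappa_2h^2(f_j\mu'+f_j'\mu)\Delta+\kappa_2h^2f_j\mu\Delta'+o(h^2).
\end{aligned}$$

If $\Delta=0$, only $F'(x_j)=f_j$ is needed. In the window we then have $e_h(x)=h\Delta'b(|x-x_j|/h)$ and $s_h=2\mu+O(h)$. By Fubini's theorem and (5.1),
$$\int b\Big(\frac{|x-x_j|}{h}\Big)dF(x)=\int_0^1a(u)\big[F(x_j+hu)-F(x_j-hu)\big]du=\tfrac12\kappa_2hf_j+o(h).$$
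So the contribution is $\kappa_2h^2f_j\mu\Delta'+o(h^2)$. Summing over the windows gives (5.3). ■

An expansion at $h=0$ does not by itself imply monotonicity in $h$. The following supplement, used only for the monotonicity assertions of Section 3, comes from the same computation.

**PROPOSITION 5.1.** *Under the assumptions of Theorem* 5.1, *$V$ is locally absolutely continuous for small $h>0$, and a version of its derivative satisfies*
$$V'(h)=I_1+2(I_2+I_3+I_4)h+o(h).$$
*Hence $V$ is strictly decreasing on some $[0,h_0]$ if $I_1<0$, or if $I_1=0$ and $I_2+I_3+I_4<0$.*

P r o o f. Fix $x$ different from the $x_j$. By the decomposition in Lemma 5.1, $h\mapsto\psi_h(x)$ is locally absolutely continuous, with derivative $h\rho_h+d_h$, where
$$\rho_h(x)=E\Big[U^2\int_0^1\psi''(x+thU)\,dt\Big],\qquad d_h(x_j\pm hu)=\mp\frac{\Delta_j}{h}\,uk(u)+\Delta_j'q(u).$$
Here $q(u)=b(u)+ua(u)=\int_u^1vk(v)\,dv$, and $d_h=0$ outside the windows. We have $|\rho_h|\le M_2$ and $\rho_h\to\kappa_2\psi''$. The integral of $|d_h(x)|$ over small $h$ is bounded in $x$. So Fubini's theorem applies and gives
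$$V'(h)=2h\int\rho_h\psi_h\,dF+2\int d_h\psi_h\,dF.$$
The first term is $2hI_2+o(h)$ by dominated convergence.

For the second term, repeat the window computation with $s_h=2\psi_h=2\psi+2e_h+O(h^2)$. If $\Delta\ne0$, then (5.4) holds with $1-2a$ in place of $1-a$, and the window contributes
$$\int_0^1\big[-\Delta uk\,(w_+-w_-)+h\Delta'q\,(w_++w_-)\big]du .$$
Now $\int_0^1u^2k\,du=\int_0^1q\,du=\kappa_2/2$, and integration by parts gives $\int_0^1uk(1-2a)\,du=\int_0^1a(1-a)\,du=c/2$. The contribution is therefore
$$-cf_j\Delta^2+2\kappa_2h\big[f_j\mu\Delta'-(f_j\mu'+f_j'\mu)\Delta\big]+o(h).$$
If $\Delta=0$, the same formula follows from $s_h=2\mu+O(h)$ and
$$\int q\Big(\frac{|x-x_j|}{h}\Big)dF(x)=\int_0^1vk(v)\big[F(x_j+hv)-F(x_j-hv)\big]dv=\kappa_2hf_j+o(h).$$
Summing over the windows gives the expansion of $V'$. The last assertion follows, since $V$ is continuous at zero by (5.3). ■
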